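# A SHORT CONVERGENCE PROOF FOR DIFFUSION OPTIMISTIC LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cai, Alghunaim and Sayed showed that diffusion optimistic learning (DOL) reaches an ε-stationary point of a distributed nonconvex Polyak–Łojasiewicz (PL) min-max problem in $\mathcal O(\varepsilon^{-4})$ iterations. We give a short, self-contained proof under their assumptions and with their dependence on the problem constants. The proof needs no quadratic growth theorem, no stability result for the set of maximizers, and no separate recursion for the dual gap or the optimistic correction. It also gives primal and dual stationarity at the same iterate.

***Index Terms*—** Minimax optimization, PL condition, optimistic gradient, diffusion, potential function.

## 1. INTRODUCTION

Min-max problems with a nonconvex outer variable arise in adversarial training and generative modeling, often with data spread over a network. For inner problems that satisfy the PL inequality, Cai, Alghunaim and Sayed [1] proposed DOL and stated an $\mathcal O(T^{-1/2})$ rate, with derivations in the longer paper [2]. Their theorem allows constant batch sizes and left-stochastic combination matrices, and it requires smoothness only of the risks.

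For a *single* agent, the standard nonconvex-PL analysis starts from a chain of three results. The PL inequality implies quadratic growth [3], hence the set of maximizers is stable, and hence the primal objective is smooth [4]. One then combines a recursion for the primal objective with another for the dual gap. Yang et al. [5, 6] used this route for alternating descent ascent. Ha [7] recently gave matching upper and lower bounds that also cover simultaneous updates. The analysis of stochastic optimistic steps in [8] assumes strong concavity and large batches.

For *multiple* agents, one must also control their disagreement. Variance-reduced and accelerated methods are treated in [9, 10]. For DOL itself, the closest earlier work is [2], which contains the only proof known to us.

Our argument simplifies the standard route in four ways: i) the chain from [3, 4] is replaced by two direct uses of the PL inequality (Lemma 2); ii) one descent inequality, in a norm independent of the step sizes, handles both variables (Lemma 3); iii) a negative term in that inequality absorbs the optimistic correction, so the increments need no recursion; and iv) the same inequality controls the dual gradient, so the second phase of [1, Theorem 2] is unnecessary. This is a comparison of ingredients; we have not made a line count against the appendices of [2] or [7].

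The individual devices are not new. The potential "primal gap plus a multiple of the dual gap" comes from [5, 6]. It is used over networks in [9], and with a step-size-dependent weight in [11]. The inequalities of Lemma 2 are known up to constants [3, 4]. We derive them from the sandwich argument for value functions [12] and the self-bounding property of nonnegative smooth functions [13]. Unrolling the combination step is standard [14], as is retaining the squared mean direction in a descent inequality [15].

Section 2 recalls the algorithm, Section 3 contains the complete proof, and Section 4 concludes.

## 2. PROBLEM FORMULATION

A network of $K$ agents seeks to solve

$$\min_{x\in\mathbb R^{M_1}}\max_{y\in\mathbb R^{M_2}}J(x,y)=\sum_{k=1}^Kp_kJ_k(x,y),\qquad J_k(x,y)=\mathbb E\,Q_k(x,y;\xi_k),\tag{1}$$

with positive weights $p_k$ that sum to one. Write $z=\mathrm{col}\{x,y\}$, and denote the two blocks of any such vector $v$ by $v_x,v_y$. Define

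$$F_k=\mathrm{col}\{\nabla_xJ_k,-\nabla_yJ_k\},\qquad F=\sum_kp_kF_k,$$

$$P(x)=\max_yJ(x,y),\qquad D(z)=P(x)-J(x,y)\ge0.$$

### 2.1. Diffusion Optimistic Learning

Let $U=\mathrm{diag}\{\mu_1I_{M_1},\mu_2I_{M_2}\}$ hold the positive step sizes, and let $A=[a_{\ell k}]$ be the combination matrix. At time $i\ge0$, agent $k$ draws fresh samples, which define

$$\widehat F_{k,i}(z)=\mathrm{col}\{\nabla_xQ_k(z;\xi_{x,k,i+1}),\,-\nabla_yQ_k(z;\xi_{y,k,i+1})\}.$$

Algorithm 1 of [1] is then

$$g_{k,i}=2\widehat F_{k,i}(z_{k,i})-\widehat F_{k,i}(z_{k,i-1}),\qquad z_{k,i+1}=\sum_{\ell}a_{\ell k}\,(z_{\ell,i}-Ug_{\ell,i}).\tag{2}$$

We label the initial points $z_{k,-1},z_{k,0}$. They may differ across agents, and they may be random if they are square integrable. Starting the labels one step earlier changes the averaged bounds below by at most a factor of two.

As in [1], $p=\mathrm{col}\{p_k\}$ is the Perron vector of $A$, so $Ap=p$. The centroid $z_{c,i}=\sum_kp_kz_{k,i}$ therefore satisfies

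$$z_{c,i+1}=z_{c,i}-Ug_i,\qquad g_i\triangleq\sum_kp_kg_{k,i}.\tag{3}$$

## 3. CONVERGENCE RESULTS

### 3.1. Assumptions

We use the six assumptions of [1], writing $L$ for the constant $L_f$ there.

**Assumption 1.** *The maximum defining $P(x)$ is attained, and for some $\nu>0$ we have $\|\nabla_yJ(z)\|^2\ge2\nu D(z)$ for all $z$.*

**Assumption 2.** *For all $k,z,z'$ and $w\in\{x,y\}$,*
$$\|\nabla_wJ_k(z)-\nabla_wJ_k(z')\|\le L(\|x-x'\|+\|y-y'\|).$$

**Assumption 3.** *$P^\star=\inf_xP(x)$ is finite.*

**Assumption 4.** *$A$ is nonnegative and primitive, with $\mathbb 1^\top A=\mathbb 1^\top$.*

**Assumption 5.** *Let $\mathcal F_i$ be generated by the iterates up to time $i$. Given $\mathcal F_i$, the fresh samples are independent across agents, and each stochastic partial gradient evaluated by agent $k$ in (2) is unbiased with variance at most $\sigma_k^2$.*

**Assumption 6.** *$\|\nabla_wJ_k(z)-\nabla_wJ(z)\|\le G$ for all $k,z$ and $w\in\{x,y\}$.*

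Set $\sigma^2=\sum_k\sigma_k^2$, $\sigma_p^2=\sum_kp_k^2\sigma_k^2$ and $\kappa=L/\nu$. As usual, we take $\kappa\ge1$. Indeed, an ascent step of size $1/L$ shows that $\|\nabla_yJ\|^2\le2LD$. Thus $\nu\le L$ unless $D\equiv0$, and in that case Assumption 1 holds with $\nu=L$.

Assumptions 2 and 6 give

$$\|F_k(z)-F_k(z')\|\le2L\|z-z'\|,\qquad\|F_k(z)-F(z)\|\le\sqrt2\,G.\tag{4}$$

In particular, $F$ and $\nabla J$ are $2L$-Lipschitz. By induction, all iterates are square integrable.

We measure mixing by

$$q^{(n)}_{\ell k}=[A^n]_{\ell k}-p_\ell,\qquad\beta_n=\max_k\sum_\ell|q^{(n)}_{\ell k}|,\qquad\Gamma=\sum_{n\ge1}\beta_n.$$

In the notation of [1], the Jordan decomposition of the primitive matrix $A$ gives $A^n-p\mathbb 1^\top=V_RJ_\gamma^nV_L^\top$ with $\rho\triangleq\|J_\gamma\|<1$. Hence $\beta_n\le\sqrt K\|V_R\|\|V_L\|\rho^n$, and

$$\Gamma\le\frac{\sqrt K\,\eta}{1-\rho},\qquad\eta\triangleq\|V_R\|\|V_L\|\rho.\tag{5}$$

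### 3.2. Main Results

We first bound the network deviation. For a random vector $v$, let $\|v\|_{\rm rms}=(\mathbb E\|v\|^2)^{1/2}$. Define

$$\delta_i=\max_k\|z_{k,i}-z_{c,i}\|_{\rm rms},\qquad\Delta=\Big(\sum_{i=-1}^{T-1}\delta_i^2\Big)^{1/2}.$$

Let $R$ be the largest rms distance between two of the $2K$ initial points. Then $\delta_{-1}$, $\delta_0$ and $\|z_{c,0}-z_{c,-1}\|_{\rm rms}$ are all at most $R$.

Let $s_{k,i}=g_{k,i}-\mathbb E[g_{k,i}\mid\mathcal F_i]$ be the noise, and define the $\mathcal F_i$-measurable error $b_{k,i}$ by

$$g_{k,i}=2F_k(z_{c,i})-F_k(z_{c,i-1})+b_{k,i}+s_{k,i}.\tag{6}$$

Each block of $s_{k,i}$ has rms norm at most $2\sigma_k+\sigma_k$. Together with (4), this gives

$$\|b_{k,i}\|_{\rm rms}\le2L(2\delta_i+\delta_{i-1}),\qquad\|s_{k,i}\|_{\rm rms}\le3\sqrt2\,\sigma_k.\tag{7}$$

**Lemma 1 (Network deviation).** *If $\mu_1\le\mu_2$ and $12L\Gamma\mu_2\le1$, then*

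$$\Delta\le2(2+\Gamma)R+6\sqrt{2T}\,\mu_2\Gamma(G+\sigma).$$

*Proof.* Unroll (2) and (3) and subtract. For $i\ge1$,

$$z_{k,i}-z_{c,i}=\sum_\ell q^{(i)}_{\ell k}z_{\ell,0}-U\sum_{n=1}^i\sum_\ell q^{(n)}_{\ell k}g_{\ell,i-n}.$$

Since $\sum_\ell q^{(n)}_{\ell k}=0$, we may subtract $z_{c,0}$ from each $z_{\ell,0}$, and $2F(z_{c,j})-F(z_{c,j-1})$ from each $g_{\ell,j}$. By (4), (6) and (7),

$$\delta_i\le\beta_iR+\mu_2\sum_{n=1}^i\beta_n\Big[2L(2\delta_{i-n}+\delta_{i-n-1})+3\sqrt2(G+\sigma)\Big].$$

Take Euclidean norms over $1\le i\le T-1$, apply the triangle inequality to the sum over $n$, and add $\delta_{-1}+\delta_0\le2R$. This yields

$$\Delta\le(2+\Gamma)R+\mu_2\Gamma\big[6L\Delta+3\sqrt{2T}(G+\sigma)\big].$$

The coefficient of $\Delta$ on the right is at most $1/2$. □

The next lemma contains everything we need about $P$.

**Lemma 2 (Primal objective).** *$P$ is differentiable. With $r(z)\triangleq\nabla P(x)-\nabla_xJ(z)$, for all $z$ and $h$,*

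$$P(x+h)\le P(x)+\langle\nabla P(x),h\rangle+\kappa L\|h\|^2,\tag{8}$$

$$\|r(z)\|^2\le3\kappa^2\|\nabla_yJ(z)\|^2.\tag{9}$$

*Proof.* Fix $x$ and any maximizer $y^o$ of $J(x,\cdot)$. Since $\nabla_yJ(x,y^o)=0$, the PL inequality at $(x+h,y^o)$ gives

$$0\le P(x+h)-J(x+h,y^o)\le\frac{\|\nabla_yJ(x+h,y^o)\|^2}{2\nu}\le\frac{\kappa L}2\|h\|^2.$$

So $P$ is differentiable at $x$, with $\nabla P(x)=\nabla_xJ(x,y^o)$. Inequality (8) follows because $J(\cdot,y^o)$ has an $L$-Lipschitz gradient and $L\le\kappa L$.

Now take any $y$. By (8) and the smoothness of $J(\cdot,y)$,

$$0\le D(x+h,y)\le D(z)+\langle r,h\rangle+\tfrac32\kappa L\|h\|^2.$$

Choosing $h=-r/(3\kappa L)$ gives $\|r\|^2\le6\kappa LD(z)$. The PL inequality at $z$ turns this into (9). □

Put $\omega=24\kappa^2$, and let $\|\cdot\|_\omega$ be the norm of the inner product $\langle u,v\rangle_\omega=\langle u_x,v_x\rangle+\omega\langle u_y,v_y\rangle$. Define

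$$\Phi(z)=\frac{P(x)-P^\star}{\mu_1}+\frac{\omega D(z)}{\mu_2}\ge0,\qquad H(z)=\mathrm{col}\{\nabla P(x),-\nabla_yJ(z)\}.$$

Our stationarity measure is $\|H\|_\omega^2=\|\nabla P\|^2+\omega\|\nabla_yJ\|^2$. By Lemma 2 and (4), both $\Phi$ and $\|H\|_\omega^2$ grow at most quadratically, so all expectations below are finite.

**Lemma 3 (One step).** *Let $\omega\mu_1\le\mu_2$. For any fixed $z$ and any square-integrable random vector $g$ with mean $m$,*

$$\mathbb E\,\Phi(z-Ug)\le\Phi(z)-\tfrac14\|H(z)\|_\omega^2-\tfrac14\|m\|_\omega^2+\|m-F(z)\|_\omega^2+L\mu_2\,\mathbb E\|g\|_\omega^2.$$

*Proof.* Let $\lambda=\omega\mu_1/\mu_2\le1$, so that $\mu_1\Phi=(1+\lambda)P-\lambda J-P^\star$. Expand $P$ by (8), and expand $J$ using its $2L$-Lipschitz gradient. The second-order terms in the resulting bound on $\Phi(z-Ug)$ are

$$(1+\lambda)\kappa L\mu_1\|g_x\|^2+\frac{\lambda L}{\mu_1}\|Ug\|^2\le3\kappa L\mu_1\|g_x\|^2+\omega L\mu_2\|g_y\|^2\le L\mu_2\|g\|_\omega^2.$$

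Since $\nabla D=\mathrm{col}\{r,-\nabla_yJ\}$, we obtain

$$\mathbb E\,\Phi(z-Ug)\le\Phi(z)-\langle H,m\rangle_\omega-\lambda\langle r,m_x\rangle+L\mu_2\,\mathbb E\|g\|_\omega^2.$$

Because $H-F=\mathrm{col}\{r,0\}$, the two linear terms satisfy

$$\begin{aligned}-\langle H,m\rangle_\omega&=-\tfrac12\|H\|_\omega^2-\tfrac12\|m\|_\omega^2+\tfrac12\|m-H\|_\omega^2\\&\le-\tfrac12\|H\|_\omega^2-\tfrac12\|m\|_\omega^2+\|m-F\|_\omega^2+\|r\|^2,\\-\lambda\langle r,m_x\rangle&\le\|r\|^2+\tfrac14\|m\|_\omega^2.\end{aligned}$$

Add these and use (9), which gives $2\|r\|^2\le6\kappa^2\|\nabla_yJ\|^2\le\frac14\|H\|_\omega^2$. □

We can now prove the main result. Parts (b) and (c) give Theorem 1 of [1].

**Theorem 1.** *Suppose that Assumptions 1–6 hold and that*

$$24\kappa^2\mu_1\le\mu_2\le\frac1{12L(1+\Gamma)}.\tag{10}$$

*(a) Let $B_0=\mathbb E[P(x_{c,0})-P^\star+D(z_{c,0})]$. There is a numerical constant $C_0$ such that, for every $T\ge1$,*

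$$\frac1T\sum_{i=0}^{T-1}\mathbb E\|H(z_{c,i})\|_\omega^2\le\frac{4B_0}{\mu_1T}+C_0\kappa^2\Big[L\mu_2\sigma_p^2+L^2\Gamma^2\mu_2^2(G^2+\sigma^2)+\frac{L^2(1+\Gamma)^2R^2}T\Big].\tag{11}$$

*(b) If $\mu_2$ is also small enough that $\mu_2\le1-\rho$ and $L\Gamma^2\mu_2\le\max_kp_k^2$, then*

$$\frac1T\sum_{i=0}^{T-1}\mathbb E\|\nabla P(x_{c,i})\|^2\le\mathcal O\Big(\frac1{\mu_1T}\Big)+\mathcal O\Big(a^2\mu_2\max_kp_k^2\Big)+\mathcal O\Big(\frac{d^2KG^2\mu_2}{1-\rho^2}\Big),\tag{12}$$

*where $a^2=L^3\sigma^2/\nu^2$ and $d^2=(8\kappa^2+4)L^2\eta^2$. The first hidden constant is a numerical multiple of $B_0+L(1+\Gamma)R^2$, and the other two are numerical.*

*(c) Fix $\theta>0$ and $C\ge24\kappa^2$, and take $\mu_1=\theta(1-\rho)/\sqrt T$ and $\mu_2=C\mu_1$. For large $T$, condition (10) holds and the left sides of (11) and (12) are $\mathcal O(T^{-1/2})+\mathcal O(T^{-1})$. Hence $\min_{0\le i<T_0}\mathbb E\|\nabla P(x_{c,i})\|^2\le\varepsilon^2$ after $T_0=\mathcal O(\varepsilon^{-4})$ iterations, with $\mathcal O(\varepsilon^{-4})$ gradient evaluations per agent.*

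*Proof.* (a) All sums over $i$ run from $0$ to $T-1$. Let $m_i=\mathbb E[g_i\mid\mathcal F_i]$. Given $\mathcal F_i$, the noises $s_{k,i}$ are centered and independent across agents, so (7) gives

$$\mathbb E\|g_i\|_\omega^2\le\mathbb E\|m_i\|_\omega^2+18\omega\sigma_p^2.\tag{13}$$

Averaging (6) over the agents shows that

$$m_i-F(z_{c,i})=F(z_{c,i})-F(z_{c,i-1})+\sum_kp_kb_{k,i}.$$

By (4), (7) and the inequality $(u+2v+w)^2\le6(u^2+v^2+w^2)$,

$$\mathbb E\|m_i-F(z_{c,i})\|_\omega^2\le24\omega L^2\big(\mathbb E\|z_{c,i}-z_{c,i-1}\|^2+\delta_i^2+\delta_{i-1}^2\big).$$

For $i\ge1$, recursion (3) and $\omega\mu_1^2\le\mu_2^2$ give $\omega\|z_{c,i}-z_{c,i-1}\|^2\le\mu_2^2\|g_{i-1}\|_\omega^2$. Also, $24L^2\mu_2^2\le2L\mu_2$ by (10). Therefore

$$\sum_i\mathbb E\|m_i-F(z_{c,i})\|_\omega^2\le2L\mu_2\sum_i\mathbb E\|g_i\|_\omega^2+24\omega L^2(R^2+2\Delta^2).\tag{14}$$

Apply Lemma 3 to (3) conditionally on $\mathcal F_i$, take expectations, and sum. Using $\Phi\ge0$ and (14),

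$$\frac14\sum_i\mathbb E\|H(z_{c,i})\|_\omega^2\le\mathbb E\,\Phi(z_{c,0})+\sum_i\Big(3L\mu_2\,\mathbb E\|g_i\|_\omega^2-\frac14\mathbb E\|m_i\|_\omega^2\Big)+24\omega L^2(R^2+2\Delta^2).$$

Since $3L\mu_2\le1/4$, inequality (13) bounds each summand on the right by $54\omega L\mu_2\sigma_p^2$. Moreover, $\mathbb E\,\Phi(z_{c,0})\le B_0/\mu_1$. Inserting Lemma 1 and multiplying by $4/T$ proves (11).

(b) We have $\|\nabla P\|^2\le\|H\|_\omega^2$, so it remains to compare terms.

- Each of $\kappa^2L\mu_2\sigma_p^2$ and $\kappa^2L^2\Gamma^2\mu_2^2\sigma^2$ is at most $a^2\mu_2\max_kp_k^2$.
- By (5) and $\mu_2\le1-\rho$, we have $\Gamma^2\mu_2\le2K\eta^2/(1-\rho^2)$. Thus $\kappa^2L^2\Gamma^2\mu_2^2G^2\le d^2KG^2\mu_2/(1-\rho^2)$.
- By (10), $\kappa^2L^2(1+\Gamma)^2R^2/T\le L(1+\Gamma)R^2/(\mu_1T)$.

(c) Substitute the step sizes into (11). Each iteration uses four stochastic partial gradients per agent. □

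**Remark 1.** The bound in [1, Eq. (15)] is (12) plus a further nonnegative term of order $\mu_2^2$, so (12) implies it. No constant in (11) or (12) depends on $\mu_2/\mu_1$, so the whole regime $\mu_1\ll\mu_2$ is covered. In (11), the heterogeneity $G^2$ enters only at order $\mu_2^2$.

Theorem 2 of [1] now follows, with a second phase of length $T_1=0$.

**Theorem 2.** *Under Assumptions 1–6, with the step sizes of Theorem 1(c) and a horizon $T_0=\mathcal O(\varepsilon^{-4})$, some index $0\le i<T_0$ satisfies*

$$\mathbb E\|\nabla_xJ(z_{c,i})\|^2+\mathbb E\|\nabla_yJ(z_{c,i})\|^2\le\varepsilon^2.$$

*Proof.* Since $\nabla_xJ=\nabla P-r$, inequality (9) gives

$$\|\nabla_xJ\|^2+\|\nabla_yJ\|^2\le2\|\nabla P\|^2+(6\kappa^2+1)\|\nabla_yJ\|^2\le2\|H\|_\omega^2.$$

Choose $T_0$ so that the average in (11) is at most $\varepsilon^2/2$, and take the index of its smallest term. □

## 4. CONCLUSION

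The convergence of DOL follows by summing one descent inequality along the network centroid. The PL condition directly supplies the required regularity of the primal objective, the squared mean direction absorbs the optimistic correction, and the network deviation is bounded on its own. This proves both theorems of [1] with explicit step-size conditions and arbitrary initialization.
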